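# A Short Proof of the Spectrum Completion Theorem for a Hierarchically Preconditioned Eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main theorem behind the hierarchical eigensolver of Hou, Huang, Lam and Zhang. The theorem bounds the restricted condition number, and the error of the preconditioned conjugate gradient method, on every level of a multiresolution matrix decomposition. The proof uses no compression error estimate and no upper bound for the preconditioner. It improves the Euclidean error constant given by the original argument. The printed constant follows when the error and condition factors satisfy $\varepsilon_k\delta_k\ge1$, and an example shows that it can fail otherwise. We also obtain their final complexity bound, with high probability, for a simpler randomized algorithm. This second result assumes exact arithmetic, a given decomposition whose matrices can be applied in $O(nnz(A))$ operations, and the parameter and threshold conventions of the original analysis.

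## 1. Introduction

The smallest eigenpairs of a sparse symmetric positive definite (SPD) matrix $A\in\mathbb R^{n\times n}$ are usually computed by applying $A^{-1}$ many times. This is expensive when $A$ is ill-conditioned. Hou, Huang, Lam and Zhang [1] distribute the work over the levels of a multiresolution matrix decomposition (MMD). Their main theorem [1, Theorem 4.8] says that, once the leading eigenvectors of a level are known, the preconditioned conjugate gradient (PCG) method converges at a rate governed by the remaining spectrum. They use it to estimate the cost of $m$ eigenpairs, at accuracy $\varepsilon$, as

$$O\big(m\cdot nnz(A)\cdot L^{p+3}\big),\qquad L=\log(n/\varepsilon),\tag{1.1}$$

where $L^p$ is the ratio between consecutive scales. Our contributions are as follows.

- We prove their theorem from the definitions and two textbook facts (Theorem 3.2). Its Euclidean estimate holds without the printed factor $\sqrt{\varepsilon_k\delta_k}$. This implies the printed estimate if $\varepsilon_k\delta_k\ge1$. For every smaller value of this product, the printed estimate has a counterexample (Remark 3.3).
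- We prove (1.1) for a three-step randomized algorithm that needs no eigenvalue gap (Theorem 5.1). Here the $m$th largest eigenvalue of $A^{-1}$ must be $O(\varepsilon L^p)$, as the thresholds in [1] imply, and costs are counted as specified in Section 5. This is not an analysis of the restarted Lanczos implementation in [1].

### 1.1. Overview of the proof

The Euclidean estimate in [1] comes from changing variables by the square root of the mass matrix $M$ and then changing back. This costs a factor $\sqrt{\kappa(M)}$, and bounding $\kappa(M)$ requires the multilevel compression theory.

The two conversions need not be symmetric. The initial error can be compared directly with the stiffness matrix, which is at most $\delta_kI$. The final error needs only $M\succeq I$, which follows from biorthogonality. The largest eigenvalue of $M$ therefore never appears.

For the complexity bound, we replace all inexact solves by one fixed symmetric matrix close to $A^{-1}$. No errors then have to be tracked between iterations.

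### 1.2. Previous Works

The MMD is due to Hou, Huang, Lam and P. Zhang [2], building on Målqvist and Peterseim [3] and Owhadi [4]. The inequalities in Lemma 3.1, the splitting (4.2) and the bounds on its blocks appear in [1, 2] and are reproved here. Convergence of conjugate gradients on an invariant subspace is classical; see [5, 6]. Xie, Zhang and Owhadi [7] use a related decomposition as the inner solver of a subspace correction eigensolver.

The gap-independent analysis of block Krylov iteration through Chebyshev polynomials is due to Musco and Musco [8], and Section 4 follows their strategy. Liberty [9] gives a short gap-independent proof for simultaneous iteration. Writing a filtered subspace as a graph is a standard device, and our treatment of eigenvalue clusters is related to the admissible subspaces of [10].

### 1.3. Outline

Section 2 gives the definitions, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 treat complexity. Section 6 compares the arguments with those of [1].

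## 2. Preliminaries

Arithmetic is exact throughout. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_S^2=x^TSx$.

### 2.1. Energy Decomposition

Let $A$ be a sum of positive semidefinite *energy elements* $E$, and partition the coordinates into patches $P_j$. The *interior energy* $\underline A_j$ is the sum of the elements supported in $P_j$. The *closed energy* $\overline A_j$ also includes, for each element that straddles patches, the $P_j$-block of $\operatorname{diag}_a(\sum_b|E_{ab}|)$. This diagonal matrix dominates $E$, because $2|x_ax_b|\le x_a^2+x_b^2$. Hence

$$\bigoplus_j\underline A_j\preceq A\preceq\bigoplus_j\overline A_j.\tag{2.1}$$

Any positive semidefinite local matrices satisfying (2.1) would serve equally well.

Let $[\Phi_j,U_j]$ be an orthonormal eigenbasis of $\underline A_j$, with the lowest modes in $\Phi_j$. Put $\Phi=\bigoplus_j\Phi_j$ and $U=\bigoplus_jU_j$. The *error factor* $\varepsilon$ and the *condition factor* $\delta$ are the least numbers such that

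$$U_j^T\underline A_jU_j\succeq\varepsilon^{-1}I,\qquad \Phi_j^T\overline A_j^{-1}\Phi_j\succeq\delta^{-1}I\qquad\text{for all }j.\tag{2.2}$$

### 2.2. Multiresolution Matrix Decomposition

Set $A^{(0)}=A$. For $k=1,\dots,K$, apply this construction to $A^{(k-1)}$. It gives $\Phi^{(k)}$, with $N^{(k)}$ columns, and $U^{(k)}$. Let $\varepsilon_k$ and $\delta_k$ be the two factors, or any upper bounds for them. Define

$$A^{(k)}=\big((\Phi^{(k)})^T(A^{(k-1)})^{-1}\Phi^{(k)}\big)^{-1},\qquad \Psi^{(k)}=(A^{(k-1)})^{-1}\Phi^{(k)}A^{(k)}.$$

Substitution gives

$$(\Phi^{(k)})^T\Psi^{(k)}=I,\qquad(\Psi^{(k)})^TA^{(k-1)}\Psi^{(k)}=A^{(k)}.\tag{2.3}$$

The energy elements of $A^{(k)}$ are the matrices $(\Psi^{(k)})^TE\Psi^{(k)}$. Finally, put

$$\mathbf\Psi^{(k)}=\Psi^{(1)}\cdots\Psi^{(k)},\qquad M^{(k)}=(\mathbf\Psi^{(k)})^T\mathbf\Psi^{(k)},\qquad\Theta^{(k)}=\mathbf\Psi^{(k)}(A^{(k)})^{-1}(\mathbf\Psi^{(k)})^T.$$

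The *essential eigenpairs* $(\mu_i^{(k)},v_i^{(k)})$, $1\le i\le N^{(k)}$, are the nonzero eigenvalues of $\Theta^{(k)}$ in decreasing order, with orthonormal eigenvectors. The eigenvalues of $A^{-1}$ are $\mu_1\ge\dots\ge\mu_n$.

### 2.3. The Conjugate Gradient Method

Let $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $\mathcal Q_t$ be the set of polynomials $\pi$ of degree at most $t$ with $\pi(0)=1$. We use two textbook facts [5, Sections 6.11 and 9.2].

**(F1)** For an SPD system with matrix $S$ and SPD preconditioner $M$, the error $e_t$ after $t$ PCG steps is the vector of least $S$-norm in $\{\pi(M^{-1}S)e_0:\pi\in\mathcal Q_t\}$.

**(F2)** If $0<a\le b$, some $\pi\in\mathcal Q_t$ satisfies $|\pi|\le2\rho(b/a)^t$ on $[a,b]$. For $a<b$ one takes a rescaled Chebyshev polynomial.

## 3. Hierarchical Spectrum Completion

The following lemma is all that we need to know about the decomposition.

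**Lemma 3.1.** *For $1\le k\le K$, we have $\delta_k^{-1}A^{(k)}\preceq I\preceq M^{(k)}$.*

*Proof.* Invert the upper bound (2.1) for $A^{(k-1)}$ and apply (2.2):

$$(A^{(k)})^{-1}=(\Phi^{(k)})^T(A^{(k-1)})^{-1}\Phi^{(k)}\succeq\bigoplus_j\Phi_j^T\overline A_j^{-1}\Phi_j\succeq\delta_k^{-1}I.$$

On each level $l$, (2.3) gives $\|x\|=\|(\Phi^{(l)})^T\Psi^{(l)}x\|\le\|\Psi^{(l)}x\|$. Hence $\|x\|\le\|\mathbf\Psi^{(k)}x\|$. ∎

For an invariant subspace $Z$ of an SPD matrix $S$, let $\kappa(S,Z)$ be the ratio of the extreme eigenvalues of $S|_Z$.

**Theorem 3.2 (main theorem).** *Fix $1\le k\le K$ and $0\le m<N^{(k)}$. Write $\mathbf\Psi=\mathbf\Psi^{(k)}$ and $M=M^{(k)}$, and set*

$$W=\operatorname{span}\{\mathbf\Psi^Tv_i^{(k)}:i>m\},\quad Z=M^{-1/2}W,\quad A_{\mathbf\Psi}=M^{-1/2}A^{(k)}M^{-1/2},\quad\kappa=\mu_{m+1}^{(k)}\delta_k.$$

*Then $Z$ is invariant under $A_{\mathbf\Psi}$, and $\kappa(A_{\mathbf\Psi},Z)\le\kappa$. Moreover, let $A^{(k)}x_*=w$, and let $x_t$ be the PCG iterates with preconditioner $M$. If $w-A^{(k)}x_0\in W$, then for all $t\ge0$,*

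$$\|x_t-x_*\|_{A^{(k)}}\le2\rho(\kappa)^t\,\|x_0-x_*\|_{A^{(k)}},\tag{3.1}$$

$$\|x_t-x_*\|\le2\sqrt\kappa\,\rho(\kappa)^t\,\|x_0-x_*\|.\tag{3.2}$$

*Proof.* Put $S=A^{(k)}$, $\lambda_i=1/\mu_i^{(k)}$ and $e_t=x_t-x_*$. Each essential eigenvector has the form $v_i^{(k)}=\mathbf\Psi u_i$. The $u_i$ are $M$-orthonormal. Since $\mathbf\Psi$ is injective, the eigenvalue equation becomes

$$Su_i=\lambda_iMu_i.$$

Together with Lemma 3.1, this gives

$$\delta_k^{-1}\|x\|_S^2\le\|x\|^2\le\|x\|_M^2\le\lambda_{m+1}^{-1}\|x\|_S^2\qquad\text{on }X=\operatorname{span}\{u_i:i>m\}.\tag{3.3}$$

Taking $x=u_i$ shows that $\lambda_i\in[\lambda_{m+1},\delta_k]$ for $i>m$. The endpoints of this interval have ratio $\kappa$. The vectors $M^{1/2}u_i$, $i>m$, span $Z$ and are eigenvectors of $A_{\mathbf\Psi}$ with these eigenvalues. This proves the first assertion.

Since $W=MX=SX$, we have $e_0\in X$, and so $e_t\in X$ by (F1). The $u_i$ are $S$-orthogonal eigenvectors of $M^{-1}S$. Inserting the polynomial (F2) for $[\lambda_{m+1},\delta_k]$ into (F1) therefore gives (3.1). Finally, (3.3) and (3.1) give

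$$\|e_t\|^2\le\lambda_{m+1}^{-1}\|e_t\|_S^2\le4\rho(\kappa)^{2t}\lambda_{m+1}^{-1}\|e_0\|_S^2\le4\kappa\,\rho(\kappa)^{2t}\|e_0\|^2.\qquad∎$$

**Remark 3.3 (the Euclidean constant).** The first assertion and (3.1) are those of [1, Theorem 4.8]. In (3.2), the argument of [1] gives the larger constant $2\sqrt{(1+\varepsilon_k\delta_k)\kappa}$, while the printed statement has $2\sqrt{\varepsilon_k\delta_k\kappa}$. Thus (3.2) implies the printed statement whenever $\varepsilon_k\delta_k\ge1$. This is the regime of the experiments in [1], where all reported values of $\varepsilon_k\|A^{(k)}\|$ exceed 4.

The restriction cannot be relaxed. Fix $0<\vartheta<1$ and $s>1$, and let

$$A=(I_2+\omega D)\oplus(s^2I_2+\omega D),\qquad D=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad1+2\omega=s^2/\vartheta.$$

Use the edges and self-loops as energy elements, and the two blocks as patches with one mode each. Then

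$$M^{(1)}=I,\qquad A^{(1)}=\operatorname{diag}(1,s^2),\qquad\delta_1=s^2,\qquad\varepsilon_1\delta_1=\vartheta.$$

Take $m=0$, $x_0=0$ and $w=(1,1)^T$, so that $\kappa=s^2$. The first step length is $2/(1+s^2)$. Hence $\|e_1\|=\frac{s^2-1}{s^2+1}\|e_0\|$, and

$$\frac{\|e_1\|}{2\sqrt\kappa\,\rho(\kappa)\|e_0\|}=\frac{(s+1)^2}{2s(s^2+1)}\longrightarrow1\qquad\text{as }s\downarrow1.$$

The printed estimate would bound this ratio by $\sqrt\vartheta<1$. The example also shows that the factor 2 in (3.2) is optimal.

## 4. The Compressed Eigenproblem

We now turn to (1.1). Normalize $\|A^{-1}\|=1$. As in [1], suppose that an MMD is given with

$$\varepsilon_1=\varepsilon\le1,\qquad\varepsilon_k=\eta\,\varepsilon_{k+1},\qquad\varepsilon_k\delta_k\le c,\qquad0<\eta<1\le c.\tag{4.1}$$

A *basic product* is the multiplication of a vector by some $A^{(k)}$, $U^{(k)}$ or $\Psi^{(k)}$, by one of their transposes, or by $(A^{(K)})^{-1}$, together with $O(n)$ further operations.

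**Lemma 4.1.** *Under these assumptions, let $\sigma=\varepsilon/12$. There is a symmetric matrix $T$ with*

$$6\sigma I\preceq T\preceq2I,\qquad\|A^{-1}-T\|\le7\sigma,$$

*which can be applied to a vector with $O(K\sqrt{c/\eta}\,L)$ basic products.*

*Proof.* Let $B^{(k)}=(U^{(k)})^TA^{(k-1)}U^{(k)}$. Since $(U^{(k)})^TA^{(k-1)}\Psi^{(k)}=0$, congruence by the square matrix $[U^{(k)},\Psi^{(k)}]$ takes $A^{(k-1)}$ to $B^{(k)}\oplus A^{(k)}$. Therefore

$$(A^{(k-1)})^{-1}=U^{(k)}(B^{(k)})^{-1}(U^{(k)})^T+\Psi^{(k)}(A^{(k)})^{-1}(\Psi^{(k)})^T.\tag{4.2}$$

By (2.1) and (2.2), $B^{(k)}\succeq\varepsilon_k^{-1}I$. The case $k=1$ gives

$$0\preceq A^{-1}-\Theta^{(1)}\preceq\varepsilon I.\tag{4.3}$$

For $k\ge2$, Lemma 3.1 gives $B^{(k)}\preceq\delta_{k-1}I\preceq(c/\eta)\varepsilon_k^{-1}I$. By (F2), there is a polynomial $g_k$ of degree $O(\sqrt{c/\eta}\,L)$ such that $|1-xg_k(x)|\le\sigma$ on $[\varepsilon_k^{-1},(c/\eta)\varepsilon_k^{-1}]$.

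Expand $\Theta^{(1)}$ by (4.2) for $k=2,\dots,K$, and replace each $(B^{(k)})^{-1}$ by $g_k(B^{(k)})$. Every term is positive semidefinite, so the resulting matrix $\widetilde\Theta$ lies between $(1-\sigma)\Theta^{(1)}$ and $(1+\sigma)\Theta^{(1)}$. By (4.3) and $\|\Theta^{(1)}\|\le1$, the matrix $T=\widetilde\Theta+\frac\varepsilon2I$ satisfies the stated bounds. Applying it through the recursion (4.2) uses each $g_k(B^{(k)})$ once. ∎

The *Ritz pairs* of $T$ on a subspace are the eigenpairs of its orthogonal compression to that subspace, in decreasing order and with orthonormal vectors. Let $C_q$ be the Chebyshev polynomial of degree $q$.

**Lemma 4.2.** *Let $0\preceq T\preceq2I$ have eigenvalues $\theta_1\ge\dots\ge\theta_n$, and let $1\le m<n$. In a corresponding orthonormal eigenbasis, write $G\in\mathbb R^{n\times m}$ as $\binom{G_1}{G_2}$. Suppose that the $m\times m$ block $G_1$ is invertible and that $H=G_2G_1^{-1}$ satisfies $\|H\|_F\le n^4$. Let*

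$$0<\sigma<\theta_m,\qquad\theta_m-\sigma\le\tau\le\theta_m-\sigma/2,\qquad q\ge\sqrt{12\theta_m/\sigma}\,\log(2n^4/\sigma).$$

*Then $C_q(T/\tau)G$ has rank $m$, and the Ritz pairs $(\tilde\theta_i,\tilde v_i)$ on its range satisfy*

$$|\tilde\theta_i-\theta_i|\le5\sigma,\qquad\|T\tilde v_i-\tilde\theta_i\tilde v_i\|\le5\sigma.$$

*Proof.* Put $f(x)=C_q(x/\tau)$. Since $f(\theta_i)\ge1$ for $i\le m$, the range of $f(T)G$ is that of $\binom IF$, where

$$F_{ji}=H_{ji}\,f(\theta_j)/f(\theta_i),\qquad i\le m<j.$$

Form $T'$ by moving every eigenvalue in $J=(\theta_m-\sigma/2,\theta_m+\sigma/2)$ to $\theta_m$, and call its eigenvalues $\theta_i'$. Form $F'$ by setting to zero the entries of $F$ with $\theta_i'\ne\theta_j'$. The columns of $\binom I{F'}$ are then exact eigenvectors of $T'$, with eigenvalues $\theta_1'\ge\dots\ge\theta_m'$.

To bound the deleted entries, let $h(x)=\operatorname{arccosh}\max(1,x/\tau)$. This function is nondecreasing, $|f|\le e^{qh}$ on $[0,\infty)$, and $f\ge\frac12e^{qh}$ on $[\tau,\infty)$. On $J$ we have $h'(x)=(x^2-\tau^2)^{-1/2}\ge(3\sigma\theta_m)^{-1/2}$. For a deleted entry, $[\theta_j,\theta_i]$ contains one half of $J$, so

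$$|f(\theta_j)/f(\theta_i)|\le2\exp\big(-q\sqrt{\sigma/(12\theta_m)}\big)\le\sigma/n^4.$$

Thus $\|F-F'\|\le\sigma$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the ranges of $\binom IF$ and $\binom I{F'}$. A unit vector $(x,Fx)$ is within $\sigma$ of $(x,F'x)$, and conversely. Hence $\|\Pi-\Pi'\|\le\sigma$. Since $\|T-T'\|\le\sigma/2$, $\|T'\|\le2$ and $(I-\Pi')T'\Pi'=0$, we obtain

$$\|\Pi T\Pi-\Pi'T'\Pi'\|\le\tfrac92\sigma,\qquad\|(I-\Pi)T\Pi\|\le\tfrac92\sigma.$$

The second inequality bounds the residuals. The first, with Weyl's inequality and $|\theta_i-\theta_i'|\le\sigma/2$, bounds the eigenvalue errors. ∎

## 5. Overall Algorithm

Let $b\ge1$ be a given number with $\mu_m\le b\varepsilon$. Take $T$ and $\sigma$ from Lemma 4.1, and set $q=\lceil54\sqrt b\,\log(240n^4/\varepsilon)\rceil$.

**Algorithm 1 (Eigenpair Computation).**

1. Draw $G\in\mathbb R^{n\times m}$ with independent standard normal entries.
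2. Find the $m$th Ritz value $\hat\theta$ of $T$ on the range of $[G,TG,\dots,T^qG]$. Set $\tau=\hat\theta-\sigma/2$.
3. Return the Ritz pairs $(\tilde\theta_i,\tilde v_i)$ of $T$ on the range of $C_q(T/\tau)G$.

As usual, a dense symmetric eigenproblem of order $d$ is charged $O(d^3)$ operations.

**Theorem 5.1.** *Assume $\|A^{-1}\|=1$, (4.1), $1\le m<n$, and $\mu_m\le b\varepsilon$ with $b\ge1$. With probability at least $1-1/n$, Algorithm 1 returns $m$ pairs, with orthonormal vectors, such that*

$$|\tilde\theta_i-\mu_i|\le\varepsilon,\qquad\|A^{-1}\tilde v_i-\tilde\theta_i\tilde v_i\|\le\varepsilon.$$

*It uses $O(mK\sqrt{bc/\eta}\,L^2)$ basic products and $O(nm^2bL^2)$ further operations.*

*Proof.* In an eigenbasis of $T$, the rows $y_1^T,\dots,y_n^T$ of $G$ are still independent standard Gaussian vectors, and $G_1$ is almost surely invertible. Let $\nu$ be a unit normal to the rows of $G_1$ other than the $i$th. Then $H_{ji}=y_j^T\nu/y_i^T\nu$ is a standard Cauchy variable, so $\Pr(|H_{ji}|>n^3)\le n^{-3}$. A union bound gives $\|H\|_F\le n^4$ with probability at least $1-1/n$. Fix such a $G$.

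Lemma 4.1 gives $6\sigma\le\theta_m\le24b\sigma$. Thus $q$ is large enough for Lemma 4.2 at both tolerances $\sigma$ and $\sigma/10$.

At tolerance $\sigma/10$, the lemma shows that the space in Step 2 contains a subspace whose $m$th Ritz value is at least $\theta_m-\sigma/2$. By the min–max principle, $\theta_m-\sigma/2\le\hat\theta\le\theta_m$. The computed $\tau$ is therefore admissible at tolerance $\sigma$. By Lemmas 4.1 and 4.2 and Weyl's inequality, both errors are at most $7\sigma+5\sigma=\varepsilon$.

The algorithm applies $T$ to $O(mq)$ vectors. Orthogonalization and the two dense eigenproblems cost $O(nm^2q^2)$. Since $q=O(\sqrt b\,L)$, the counts follow. ∎

**Choice Of Threshold.** The analysis in [1, Section 6] takes $\mu_{m_k}^{(k)}\le\beta\varepsilon_k$ on each level, with $m_k\le m$ and $\beta$ constant. For $k=1$, this and (4.3) allow $b=1+\beta$.

If the finest level stops before reaching its threshold, the condition for $k=2$ is enough. Indeed, on level 1 we have $UU^T\preceq\varepsilon\bigoplus_j\underline A_j\preceq\varepsilon A$. As in [1], this gives

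$$M^{(1)}=I+\Psi^TUU^T\Psi\preceq I+\varepsilon A^{(1)}\preceq(1+c)I.$$

By (4.2), $\|\Theta^{(1)}-\Theta^{(2)}\|\le(1+c)\varepsilon_2$, so we may take $b=1+(1+c+\beta)/\eta$. In either case $b=O(1/\eta)$ when $c=O(1)$.

**Complexity.** Take $c=O(1)$, $\eta^{-1}=L^p$ and $K=O(\log n)$, as in [1], and assume that a basic product costs $O(nnz(A))$. For $b=O(1/\eta)$, Theorem 5.1 gives the total

$$O\big(m\cdot nnz(A)\cdot L^{p+3}\big)+O\big(nm^2L^{p+2}\big).$$

For fixed $m$, which is the convention in [1], the second term is absorbed and we obtain (1.1). If the finest level reaches its threshold, then $b=O(1)$ and the exponent improves to $p/2+3$.

The price of a basic product is an assumption. In [1] it is assigned to $A^{(k)}$ by identifying the exact decomposition with its sparse, localized version, while the transfers $\Psi^{(k)}$ and the coarsest problem are left out of the count. We do not analyze localization or the construction of the MMD.

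## 6. Comparison With The Original Argument

In [1], Theorem 4.8 is reached through a one-level theory (Theorem 4.2 to Corollary 4.6) and its multilevel extension. Its Euclidean estimate needs the bound on $\kappa(M^{(k)})$ in their Lemma 4.7. That lemma rests on the accumulated compression estimate in their Theorem 2.6, which is quoted from [2]. Section 3 above removes this whole branch: Lemma 3.1 and Theorem 3.2 use neither the interior energies, nor the complements $U^{(k)}$, nor the error factors. An upper bound for $M^{(k)}$ is still useful for pricing the inner solves in [1], but convergence does not depend on it.

The derivation of (1.1) in [1] also uses Stewart's convergence theorem and a cross-level refinement. It supposes that the refinement residuals lie exactly in the complementary invariant subspace, and that restarting costs only a constant factor. Theorem 5.1 needs none of these, because Algorithm 1 neither refines nor restarts.

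## 7. Conclusion And Future Works

The spectrum completion theorem follows from the chain of norms (3.3), which also corrects its Euclidean constant. Under the stated threshold and cost assumptions, the final complexity bound follows by filtering one fixed approximation of $A^{-1}$. A finite precision analysis, and a complete operation count for the restarted algorithm of [1], are left for future work.
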